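# Online Convex Optimization with Unknown Nonlinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with unbounded memory, each loss is a convex function of a history generated by all earlier decisions. The framework of Kumar, Dean and Kleinberg requires the dynamics of this history to be known, linear and geometrically decaying. We show that one condition from feedback theory, incremental passivity, can replace all three. Let the history be the output of an unknown causal, time-invariant map $G$ on sequences in a Hilbert space, and let $\kappa$ be the Lipschitz constant of $I-G$. Passivity is the case $\kappa\le1$. For learners that may play outside the ball of comparators, we determine the dimension-free minimax policy regret up to a logarithm. It is $\sqrt{T/(1-\kappa)}$ below $\kappa=1$, it is $T^{3/4}$ in a window of width $T^{-1/2}$ around $\kappa=1$, and it is $T\sqrt{\kappa-1}$ above. The algorithm estimates no model and uses $O(\log T)$ vector operations per round. It competes with the best fixed decision even though the loss of a fixed decision is nonconvex and unobserved. We apply the result to nonlinear control with hidden state and to performative prediction with agents of unknown costs and arbitrary inertia.

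## 1 Introduction

A utility that posts prices, a road authority that sets tolls, and a controller that heats a building all act repeatedly while their objectives change. Online convex optimization (OCO) is the standard model for such tasks (Zinkevich, 2003). In these examples, though, the loss depends on a response (demand, traffic, temperature) that every earlier decision has helped to shape. Kumar, Dean and Kleinberg (2023) model the response as a history $h_t=Ah_{t-1}+Bx_t$. They prove dimension-free $O(\sqrt{H_pT})$ policy regret, where the effective memory capacity $H_p$ measures the decay of $\|A^k\|$.

That theory needs the dynamics to be known, to be linear, and to have finite capacity, which forces geometric decay. Its authors pose unknown dynamics and nonlinear dynamics as open problems. Each requirement supports one step of the usual analysis, which runs OCO on the loss that a fixed decision would have incurred. Knowledge of the dynamics makes this counterfactual loss computable, linearity makes it convex, and decay keeps it close to the realized loss. Learning the dynamics first does not solve the problem, since identification takes time that grows with the dimension and does not restore convexity.

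**Contributions.** We allow the history to be $h=Gx$ for an unknown causal, time-invariant map $G$, which may be nonlinear and need not forget. We classify such maps by their *gain* $\kappa$, the Lipschitz constant of $I-G$ (Section 2). Our main result (Corollary 3.3) is that the dimension-free minimax policy regret is, up to a factor $O(\log T)$,

$$
\Lambda_T(\kappa)=\begin{cases}
\sqrt{T/(1-\kappa)}, & 0\le\kappa\le 1-T^{-1/2},\\[2pt]
T^{3/4}, & |\kappa-1|\le T^{-1/2},\\[2pt]
T\sqrt{\kappa-1}, & 1+T^{-1/2}\le\kappa\le 3/2 .
\end{cases}\tag{1}
$$

Thus one algorithm has sublinear regret on all passive memories, in every dimension and however long they last. No algorithm does so on the class defined by any fixed $\kappa>1$.

We also determine how large the learner's decisions must be (Theorem 3.4), and we show that passive memories remain learnable from noisy observations (Theorem 3.5). Section 4 gives two applications.

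**Related work.** Policy regret is due to Arora, Dekel and Tewari (2012). OCO with finite memory (Anava, Hazan and Mannor, 2015), its unbounded version, and recent refinements such as Qiu et al. (2026) assume a convex counterfactual loss whose gradient is available. Bhatia and Sridharan (2020) give nonconstructive bounds for general dynamics. For known linear systems, Xu (2026) proves an equivalence between online control and learning with switching costs. For unknown stable linear systems, Hazan, Kakade and Singh (2020) obtain $\tilde O(T^{2/3})$ regret with polynomial dependence on the dimension.

The closest work is that of Brown, Papadimitriou and Roughgarden (2024), who also study adversarial convex losses on the state of a nonlinear system. For unknown dynamics they obtain $O(\sqrt T)$ regret. They assume an observed state, one-step local controllability, and local linearity in the action, and each of their updates takes a number of probing rounds proportional to the dimension. Lin et al. (2024) treat unknown nonlinear systems of known parametric form and bound local regret, a measure of stationarity. Our assumptions are incomparable with theirs. We need no parametrization, smoothness, controllability or access to the internal state, and our bounds do not involve the dimension.

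## 2 Framework

Many systems respond in the direction in which they are pushed. Subsidies raise consumption, and heat raises temperature. The response may be slow, may saturate, and may spill into other coordinates, but over time a change of input is positively correlated with the change of output that it causes. This property is incremental passivity (Zames, 1966). It can often be deduced from the type of a system without knowing any of its parameters.

**Notation.** Let $\mathcal W$ be a real Hilbert space with inner product $v\cdot w$ and norm $|v|$. Sequences $x=(x_t)_{t\ge1}$ in $\mathcal W$ are extended by $x_t=0$ for $t\le0$. We write $\langle x,y\rangle_t=\sum_{s\le t}x_s\cdot y_s$ and $\|x\|_t^2=\langle x,x\rangle_t$, and omit the subscript when $t=T$. The delay is $(Sx)_t=x_{t-1}$. We put $\Delta=I-S$ and $x^+_t=x_{t+1}$. For $z\in\mathcal W$, let $\bar z=(z,z,\dots)$. Throughout, $T\ge2$ and $J=\lceil\log_2T\rceil+1$, so that $J\le2\sqrt T$.

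### 2.1 Setup

**Definition 2.1 (Memory).** A memory is a map $G$ from sequences to sequences such that $(Gx)_t$ depends only on $x_1,\dots,x_t$, and $G(Sx)=S(Gx)$ for all $x$.

In particular $G0=0$, so the system starts at rest. An adversary fixes a memory $G$ and losses $f_t:\mathcal W\to\mathbb R$. In round $t$ the learner chooses $x_t\in\mathcal W$ and pays $f_t(h_t)$, where $h=Gx$.

**Definition 2.2 (Policy Regret).** The policy regret against the ball of radius $D$ is
$$R_T=\sum_{t=1}^Tf_t(h_t)-\inf_{|z|\le D}\sum_{t=1}^Tf_t\big((G\bar z)_t\big).$$

**Definition 2.3 (Gain).** A memory has gain at most $\kappa$ if, for all $x$, $y$ and $t$,
$$\|(x-Gx)-(y-Gy)\|_t\le\kappa\|x-y\|_t .$$
It is *passive* if it has gain at most $1$.

Squaring gives the equivalent form
$$2\langle x-y,Gx-Gy\rangle_t\ \ge\ \|Gx-Gy\|_t^2+(1-\kappa^2)\|x-y\|_t^2.\tag{2}$$
At $\kappa=1$ this is incremental output-strict passivity, with the units of the output chosen to fix the constant.

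### 2.2 Assumptions

- **A1.** The losses $f_t$ are convex and $L$-Lipschitz.
- **A2.** The memory has gain at most $\kappa$, where $\kappa\le3/2$.
- **A3.** The learner knows $T,L,D,\kappa$, but not $G$. After round $t$ it sees $h_t$ and a subgradient $g_t\in\partial f_t(h_t)$.

The cutoff $3/2$ is harmless, since regret is already linear there. Our lower bounds hold even if the learner sees all of $f_t$. Replacing $G$ by $x\mapsto G(Dx)/D$ and $f_t$ by $f_t(D\,\cdot)/(LD)$ preserves the gain. We therefore set $L=D=1$; in general, every regret bound is multiplied by $LD$.

Two features of this model differ from that of Kumar et al. The learner may play outside the ball of comparators, and the loss depends on the decisions only through $h_t$. Without either feature, the minimax regret over passive memories is linear (Theorem 3.4 and Remark C.2).

Let $V_T(\kappa)$ be the minimax expected policy regret of randomized learners under A1–A3, maximized over $\mathcal W$.

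We do not assume that the response to a fixed decision converges. The following regularity, proved in Appendix A, is all we need.

**Theorem 2.1.** If $|z|\le1$ and $u=G\bar z$, then
$$\|u-S^ku\|\le3\sqrt k\qquad\text{for all }k\ge1.\tag{3}$$

### 2.3 Special Cases

**Discounted memory.** The recursion $h_t=\rho h_{t-1}+(1-\rho)x_t$ has gain $2\rho/(1+\rho)$. It is passive for every $\rho\in[0,1)$.

**Memory of infinite capacity.** Averages of passive memories are passive. Averaging the previous example over uniform $\rho$ gives $h_t=\sum_k x_{t-k}/((k+1)(k+2))$, whose mean lag is infinite.

**Nonlinear memory.** Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. The echo $h_t=x_t+\varphi(x_{t-m})$ is passive for every lag $m$. So is $h_t=\nabla\phi(x_t)$ for a convex, $1$-smooth $\phi$ minimized at $0$. The latter may saturate or ignore whole subspaces, so most histories may be unreachable.

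## 3 Regret Analysis

Algorithm 1 maintains a reference $r_t$ for the history and pushes the system toward it by integral feedback. The reference is a sum of $J$ gradient descents, each of which forgets at a different rate. Their gradient contains the extra term $\lambda x_{t+1}$, so the reference retreats when reaching it would take a large decision.

> **Algorithm 1.** Parameters: $\eta>0$, $\lambda\in[0,1]$, $\beta\in(0,1]$. Let $\Pi$ be the projection onto $\{|x|\le1/\lambda\}$, or the identity if $\lambda=0$.
>
> Set $x_1=0$ and $r^0_1=\dots=r^{J-1}_1=0$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and observe $h_t$ and $g_t$.
> 2. With $r_t=\sum_jr_t^j$, set
> $$x_{t+1}=\Pi\left(\frac{x_t+\beta(r_t-h_t)}{1+\beta\lambda^2}\right).\tag{4}$$
> 3. With $p_t=g_t+\lambda x_{t+1}$, set $r^j_{t+1}=(1-2^{-j})r^j_t-\eta p_t$ for each $j$.

**Theorem 3.1.** Choose $\lambda\in[0,1]$ so that $\gamma:=1+\lambda^2-\kappa>0$. With $\beta=1$ and $\eta=\sqrt{\gamma/T}$, Algorithm 1 satisfies
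$$R_T\le73J\sqrt{T/\gamma}+7\lambda T .$$
For $\kappa<1$, the choice $\lambda=0$ gives $R_T\le73J\sqrt{T/(1-\kappa)}$. For every $\kappa\le3/2$, the choice $\lambda^2=(\kappa-1)_++J/(4\sqrt T)$ gives
$$R_T\le150\,T^{3/4}\sqrt J+7T\sqrt{(\kappa-1)_+}.$$

The proof (Appendix B) applies the gain inequality three times. Comparing a fixed decision with its own delays gives (3), which lets the reference compete with every counterfactual history. Comparing the learner's sequence with its own delay shows that its decisions move slowly. Comparing the learner with the fixed decision pays for the term $\lambda x_{t+1}$.

The next theorem shows that both terms of the bound are needed.

**Theorem 3.2.** In each case below there is a Euclidean space of dimension polynomial in $T$ on which every randomized learner suffers the stated regret for some memory and some losses.

(a) For every integer $n$ with $2\le n\le10^{-3}\sqrt T$, memories of gain at most $1-1/n$ force
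$$\mathbb ER_T\ge\tfrac1{2304}\sqrt{nT}\,\log(T/n^2).$$

(b) For $1<\kappa\le3/2$, memories of gain at most $\kappa$ force $\mathbb ER_T\ge\frac18T\sqrt{\kappa-1}$.

A delay of $n$ rounds is known to force regret $\sqrt{nT}$, but a delay has gain $2$. To prove (a), we build a passive memory that acts as a delay for any learner who does not know it. Every $n$ rounds the loss asks for a move in a new direction. A small decision held from the start produces this move through a slow channel. A quick move needs a large decision, whose side effects must be cancelled along a chain of $n$ hidden directions. Each round reveals only one link of the chain. The construction works up to $n\approx\sqrt T$, beyond which the learner can use the slow channel itself. This is the source of the exponent $3/4$. The proof is in Appendix C.

**Corollary 3.3.** There are absolute constants $c,C>0$ such that, for all $T\ge2$ and $\kappa\in[0,3/2]$,
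$$c\,\Lambda_T(\kappa)\le V_T(\kappa)\le C\,\Lambda_T(\kappa)\log T .$$
Moreover, $V_T(\kappa)=\Theta\big(\sqrt{T/(1-\kappa)}\,\log T\big)$ for $\frac12\le\kappa\le1-T^{-1/4}$, and $V_T(\kappa)=\Theta\big(T\sqrt{\kappa-1}\big)$ for $\kappa\ge1+T^{-1/2}\log T$.

**Specialization to passive memory.** At $\kappa=1$, Algorithm 1 uses decisions of norm $O(T^{1/4})$. The price of a smaller budget is as follows.

**Theorem 3.4.** Suppose decisions must satisfy $|x_t|\le U$, where $U\ge1$. The dimension-free minimax policy regret over passive memories is at least $c\,(T^{3/4}+T/U)$ and at most $C\,(T^{3/4}\sqrt{\log T}+T/U)$.

Sublinear regret does not depend on exact observations. We do not know whether the next exponent is optimal.

**Theorem 3.5.** Let $G$ be passive and $1\le\sigma\le\sqrt T$. Suppose the learner sees $h_t+\xi_t$ and a vector $g_t$ with $|g_t|\le1$, where, conditionally on the earlier rounds,
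$$\mathbb E\xi_t=0,\qquad\mathbb E|\xi_t|^2\le\sigma^2,\qquad\mathbb Eg_t\in\partial f_t(h_t).$$
Run Algorithm 1 on these observations with $\lambda=(\sigma^2/T)^{1/6}$, $\beta=\lambda^2/(2\sigma^2)$ and $\eta=1/(\lambda T)$. Then $\mathbb ER_T\le98J\sigma^{1/3}T^{5/6}$.

**Comparison of techniques with prior work.** Brown et al. (2024) and Xu (2026) also learn a reference and steer toward it. Their references can be tracked. Ours may be unreachable, and we show instead that the persistent part of the tracking error costs little against $p_t$.

Integral control of monotone systems is classical (Desoer and Lin, 1985). The divisor in (4) is the regularization of Browder (1967), and comparing a signal with its delays goes back to Zames and Falb (1968). Summing online learners is due to Cutkosky (2019). Dyadic decompositions of moving comparators appear in Zhang, Cutkosky and Paschalidis (2023) and in Jacobsen and Orabona (2024).

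Our lower bound borrows its blocks from Kumar et al. (2023), hidden chains from oracle complexity (Nemirovski and Yudin, 1983; Park and Ryu, 2022), and dead zones from Woodworth and Srebro (2016). Its logarithm comes from Fejér's polynomials (Zygmund, 2002).

## 4 Applications

Both results in this section are proved in Appendix D.

### 4.1 Online Nonlinear Control

**Background.** Kumar et al. ask what can be done when the history is a nonlinear but decaying function of past decisions. The direct analogue of their recursion replaces $A$ by a nonlinear contraction.

**Formulation as a passive memory.** Let the hidden state lie in a Hilbert space, with $s_0=0$ and
$$s_t=\mathcal A(s_{t-1})+(1-\rho)Bx_t,\qquad h_t=B^*s_t .$$
Here $\mathcal A$ is $\rho$-Lipschitz with $\rho<1$ and $\mathcal A(0)=0$, and $B$ is linear with norm at most $1$. The learner measures the system where it acts on it, and the rest of the state stays hidden.

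**Theorem 4.1.** With no knowledge of $\mathcal A$, $B$ or $\rho$, Algorithm 1 achieves $R_T=O(T^{3/4}\sqrt{\log T})$. If $B=I$ and $\rho$ is known, it achieves $R_T=O(\sqrt{T/(1-\rho)}\,\log T)$.

Both constants are absolute. In particular, the first bound does not deteriorate as $\rho\to1$.

### 4.2 Online Performative Prediction

**Background.** In performative prediction, a population reacts to the deployed decision (Perdomo et al., 2020). Kumar et al. introduce an online version with a known linear response and known geometric decay. They leave open the case in which the dynamics are unknown and only samples are seen.

**Formulation as a passive memory.** The learner posts a score or subsidy vector $x_t\in\mathbb R^d$. Each of finitely many agents starts at $y^i_0=0$ and chooses
$$y^i_t=\arg\max_y\Big\{x_t\cdot y-c_i(y)-\tfrac12(y-y^i_{t-1})\cdot M_i(y-y^i_{t-1})\Big\}.$$
The cost $c_i$ is closed, $1$-strongly convex and minimized at $0$. It may be nonsmooth, and it may take the value $+\infty$ to encode constraints. The inertia $M_i$ is any symmetric positive semidefinite matrix.

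Let $h_t$ be the average of the $y^i_t$. The learner sees one outcome $Z_t=h_t+\xi_t$, where the $\xi_t$ are i.i.d. with mean zero and $\mathbb E|\xi_t|^2\le\sigma^2$. It then sees a convex $1$-Lipschitz loss $l_t$, chosen in advance. Its risk is $f_t(h_t)$, where $f_t(h)=\mathbb E\,l_t(h+\xi_t)$.

**Theorem 4.2.** With no knowledge of the costs or inertias, Algorithm 1 achieves $R_T=O(T^{3/4}\sqrt{\log T})$ if $\sigma=0$, and $\mathbb ER_T=O(\sigma^{1/3}T^{5/6}\log T)$ if $1\le\sigma\le\sqrt T$.

**Comparison with prior work.** Up to a shift of the time index, the mean in the model of Kumar et al. follows $h_t=\rho h_{t-1}+(1-\rho)Fx_t$. For $0\prec F\preceq I$, this is the case of one agent with $c(y)=\frac12y\cdot F^{-1}y$ and $M=\frac\rho{1-\rho}F^{-1}$. Their result allows general $F$ and losses that also depend on $x_t$, and their learner stays in the comparator set. Ours allows unknown, nonlinear and heterogeneous responses, with no bound on how slowly the agents adapt.

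## 5 Conclusion

Among classes of memories defined by their gain, passivity is the exact threshold for sublinear, dimension-free policy regret. At the threshold, the optimal exponent is $3/4$.

Three questions remain. At $\kappa=1$ our bounds differ by a factor $\sqrt{\log T}$. With noisy observations, we do not know whether the exponent $5/6$ can be lowered. Finally, some memories of larger gain, such as a short pure delay, are learnable. It would be useful to combine a known linear model, treated as in Kumar et al., with an unknown passive component.

## Organization of the Appendix

Appendix A proves Theorem 2.1. Appendix B proves the upper bounds and Appendix C the lower bounds. Appendix D treats the applications.

## A Framework

**Proof of Theorem 2.1.** By Definition 2.3, $G$ is $(1+\kappa)$-Lipschitz for $\|\cdot\|$. Since $S^ku=G(S^k\bar z)$,
$$\|u-S^ku\|\le(1+\kappa)\|\bar z-S^k\bar z\|\le3\sqrt k.\qquad\blacksquare$$

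## B Regret Analysis: Upper Bounds

We analyze steps 3 and 2 of Algorithm 1 separately. Both lemmas hold for arbitrary input sequences, so they remain valid when the two steps feed into each other.

**Lemma B.1.** Suppose $|p_t|\le2$ for all $t$, and let $r^j$ and $r=\sum_jr^j$ be generated by step 3. Then $\|\Delta r\|\le4J\eta\sqrt T$. Moreover, every $u$ satisfying (3) obeys
$$\langle p,r-u\rangle\le8J\eta T+\frac{41J}\eta-\frac{\|r-u\|^2}{8\eta T}.$$

**Proof.** Fix $j$ and let $a=2^{-j}$. By induction $|r^j_t|\le2\eta/a$, and so $|r^j_{t+1}-r^j_t|\le4\eta$. This proves the first claim.

Let $v$ be any sequence and put $w=r^j-v$. The update reads $\eta p_t=-(r^j_{t+1}-r^j_t)-ar^j_t$, and
$$-(r^j_{t+1}-r^j_t)\cdot w_t=\tfrac12|r^j_t-v_t|^2-\tfrac12|r^j_{t+1}-v_t|^2+\tfrac12|r^j_{t+1}-r^j_t|^2 .$$
Since $r^j_1=v_0=0$, the first two terms sum over $t\le T$ to at most
$$\tfrac12\sum_{t\le T}\big(|w_t|^2-|w_t+(\Delta v)_t|^2\big)\le-\langle w,\Delta v\rangle .$$
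Writing $r^j=w+v$ in the term $-ar^j_t$, we obtain
$$\eta\langle p,w\rangle\le8\eta^2T-\langle w,\Delta v+av\rangle-a\|w\|^2\le8\eta^2T+\frac{\|\Delta v+av\|^2}{2a}-\frac a2\|w\|^2.\tag{5}$$

We now split $u$ by time scale. Let $E_j=2^{-j}\sum_{0\le i<2^j}S^i$. These averages do not increase $\|\cdot\|$, and
$$E_j-E_{j+1}=\tfrac12E_j(I-S^{2^j}),\qquad\Delta E_j=2^{-j}(I-S^{2^j}).$$
Put $u^j=(E_j-E_{j+1})u$ for $j<J-1$ and $u^{J-1}=E_{J-1}u$. Then $u=\sum_ju^j$, and (3) gives
$$\|u^j\|\le3\cdot2^{j/2},\qquad\|\Delta u^j\|\le6\cdot2^{-j/2}.$$
For $j=J-1$, the first bound uses $\|u\|=\|u-S^Tu\|\le3\sqrt T$. It follows that $\|\Delta u^j+au^j\|^2\le81a$.

Apply (5) with $v=u^j$, sum over $j$, and divide by $\eta$. It remains to note that, by Cauchy–Schwarz and $\sum_j2^j<4T$,
$$\|r-u\|^2\le4T\sum_j2^{-j}\|r^j-u^j\|^2.\qquad\blacksquare$$

**Lemma B.2.** Suppose $\gamma=1+\lambda^2-\kappa>0$. Let $r$ and $g$ be any sequences with $|g_t|\le1$. Let $x$ be generated by (4), with $x_1=0$ and $h=Gx$. If $|z|\le1$ and $u=G\bar z$, then
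$$\langle g,h-u\rangle\le\langle g+\lambda x^+,r-u\rangle+\frac{4\sqrt T}{\beta\gamma}\|\Delta r\|+7\lambda T .$$

**Proof.** Let $p=g+\lambda x^+$, so that $|p_t|\le2$. Note that $\Delta x^+=x^+-x$ and $\|\Delta x\|\le\|\Delta x^+\|$. We have
$$\langle g,h-u\rangle=\langle p,r-u\rangle+\langle p,h-r\rangle-\lambda\langle x^+,h-u\rangle.\tag{6}$$

*The decisions move slowly.* Definition 2.3, applied to $x$ and $Sx$, gives $\|\Delta(x-h)\|\le\kappa\|\Delta x\|$. Equation (4) also holds at $t=0$, where all terms vanish. Subtract its instances at $t$ and $t-1$. Since $\Pi$ is nonexpansive,
$$
\begin{aligned}
(1+\beta\lambda^2)\|\Delta x^+\|&\le\|(1-\beta)\Delta x+\beta\Delta(x-h)+\beta\Delta r\|\\
&\le(1-\beta+\beta\kappa)\|\Delta x^+\|+\beta\|\Delta r\|.
\end{aligned}
$$
Hence
$$\|\Delta x^+\|\le\|\Delta r\|/\gamma.\tag{7}$$

*The second term of (6).* Because $\Pi$ projects onto a centered ball,
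$$r_t-h_t=\frac{x_{t+1}-x_t}\beta+(\lambda^2+\nu_t)x_{t+1},$$
where $\nu_t\ge0$, and $\nu_t=0$ unless $\lambda|x_{t+1}|=1$. We also have
$$-p_t\cdot x_{t+1}\le|x_{t+1}|\,(1-\lambda|x_{t+1}|).$$
The right side vanishes when $\nu_t>0$, and its product with $\lambda^2$ is at most $\lambda/4$. Therefore
$$\langle p,h-r\rangle\le\frac{2\sqrt T}\beta\|\Delta x^+\|+\frac{\lambda T}4.\tag{8}$$

*The third term of (6).* We may assume $\lambda>0$. Write $x^+=(x-\bar z)+(\bar z+\Delta x^+)$ and apply (2) to $x$ and $\bar z$:
$$
\begin{aligned}
-\langle x^+,h-u\rangle&\le\frac{\kappa^2-1}2\|x-\bar z\|^2-\frac12\|h-u\|^2+\|\bar z+\Delta x^+\|\,\|h-u\|\\
&\le\frac{\kappa^2-1}2\|x-\bar z\|^2+T+\|\Delta x^+\|^2 .
\end{aligned}
$$
Since $\kappa-1<\lambda^2$ and $\kappa\le3/2$, we have $(\kappa^2-1)/2\le5\lambda^2/4$. Both $\|x-\bar z\|$ and $\|\Delta x^+\|$ are at most $2\sqrt T/\lambda$. So
$$-\lambda\langle x^+,h-u\rangle\le6\lambda T+2\sqrt T\|\Delta x^+\|.\tag{9}$$
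Substituting (7), (8) and (9) into (6) proves the lemma. $\blacksquare$

**Proof of Theorem 3.1.** Let $|z|\le1$ and $u=G\bar z$. By convexity, Theorem 2.1 and the two lemmas,
$$\sum_t\big(f_t(h_t)-f_t(u_t)\big)\le\langle g,h-u\rangle\le8J\eta T+\frac{41J}\eta+\frac{16J\eta T}\gamma+7\lambda T .$$
As $\gamma\le2$, the first three terms total at most $73J\sqrt{T/\gamma}$. The last choice of $\lambda$ in the theorem satisfies $\lambda\le1$ and $\gamma\ge J/(4\sqrt T)$, which gives the last bound. $\blacksquare$

**Proof of the upper bound in Theorem 3.4.** Apply Theorem 3.1 with $\kappa=1$ and $\lambda^2=\max\{U^{-2},J/(4\sqrt T)\}$. $\blacksquare$

**Proof of Theorem 3.5.** Take $\kappa=1$, so that $\gamma=\lambda^2$. Let $x$, $h=Gx$, $r$ and $p$ come from the noisy run. Let $y$ solve (4) without noise, with the same reference $r$, its own history $Gy$, and $y_1=0$. Put $w=x-y$ and $e=h-Gy$. Then
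$$(1+\beta\lambda^2)|w_{t+1}|\le|w_t-\beta e_t-\beta\xi_t| .$$
The vectors $w_t$ and $e_t$ are determined by the earlier rounds. Square, take expectations, and sum over $t$. Using $2\langle w,e\rangle\ge\|e\|^2$ and $\|w\|\le\|w^+\|$, we get
$$(1+2\beta\lambda^2)\,\mathbb E\|w^+\|^2\le\mathbb E\|w^+\|^2-\beta(1-\beta)\,\mathbb E\|e\|^2+\beta^2\sigma^2T .$$
Since $\beta\le1/2$ and $\beta\sigma^2=\lambda^2/2$, it follows that
$$\mathbb E\|w^+\|^2\le T/4,\qquad\mathbb E\|e\|^2\le\lambda^2T.\tag{10}$$

Fix $u=G\bar z$. The expected regret against $z$ is at most $\mathbb E\langle g,e\rangle+\mathbb E\langle g,Gy-u\rangle$. By (10), the first term is at most $\lambda T$.

For the second term, apply Lemma B.2 to $y$. We have $g+\lambda y^+=p-\lambda w^+$ and
$$-\lambda\langle w^+,r-u\rangle\le\frac{\|r-u\|^2}{8\eta T}+2\eta T\lambda^2\|w^+\|^2 .$$
The first term on the right is cancelled by the negative term of Lemma B.1. With (10), the expected regret is at most
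$$8\lambda T+\frac{\eta\lambda^2T^2}2+\frac{41J}\eta+\frac{24J\eta T}{\beta\lambda^2}=(8.5+89J)\lambda T .$$
Finally, $\lambda T=\sigma^{1/3}T^{5/6}$. $\blacksquare$

## C Regret Analysis: Lower Bounds

Every instance below has nonnegative losses and a comparator of zero loss, so $R_T$ is the learner's total loss. The instances are random, and averaging yields a fixed instance with the same bound.

Given a block length $n\le T/2$, put $N=\lfloor T/(2n)\rfloor$ and $\alpha=N^{-1/2}$. Divide the last $Nn$ rounds into consecutive blocks $I_1,\dots,I_N$ of length $n$. All their rounds exceed $T/2$. Since $N\ge T/(4n)$,
$$Nn\alpha\ge\tfrac12\sqrt{nT}.\tag{11}$$
For a threshold $\delta$, let $\theta(s)=\operatorname{sign}(s)(|s|-\delta)_+$. This function is $1$-Lipschitz, vanishes on $[-\delta,\delta]$, and is within $\delta$ of the identity.

### C.1 The slow channel

**Lemma C.1.** Let $m\ge n$. For each block $I$ there is a scalar filter $K=\sum_{k\ge0}K_kS^k$ such that:

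1. $\|(I-K)x\|_t\le\|x\|_t$ for all $x$ and $t$;
2. $|K_k|\le2/m$ for all $k$;
3. $\Gamma_t:=\sum_{k<t}K_k\ge\frac18\log\frac T{6m}$ for every round $t$ of the block.

**Proof.** Let $\tau$ be the last round of the block. We identify filters with power series and define
$$\ell(\zeta)=\frac1{m-(m-1)\zeta},\qquad F(\zeta)=\frac14\sum_{k=1}^{\tau}\frac{\zeta^{\tau-k}-\zeta^{\tau+k}}k,\qquad K=\ell+\tfrac12\ell^2F .$$
The classical bound $\big|\sum_{k\le\tau}\frac{\sin k\omega}k\big|\le\int_0^\pi\frac{\sin s}s\,ds<2$ gives $|F|\le1$ on the unit circle. There we also have $\operatorname{Re}(1/\ell)\ge1$, that is, $\operatorname{Re}\ell\ge|\ell|^2$. Hence
$$|1-\ell|\le\sqrt{1-|\ell|^2}\le1-\tfrac12|\ell|^2,$$
and so $|1-K|\le1$. Parseval's identity and causality give part 1.

The coefficients of $\ell$ are $\frac1m(1-\frac1m)^k$. Each coefficient of $\ell^2F$ is bounded in absolute value by the mean of $|\ell|^2$ over the circle. That mean is at most the mean of $\operatorname{Re}\ell$, which is $1/m$. This gives part 2.

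For every integer $t\le\tau$,
$$\sum_{k<t}F_k\ge\frac14\log\frac{\tau+1}{\tau-t+1}.$$
For $t\ge1$ the left side is a harmonic sum, and for $t\le0$ the right side is nonpositive. The coefficients of $\ell^2$ form the law of a nonnegative integer variable $Y$ with mean at most $2m$. For $t$ in the block, Jensen's inequality gives
$$\Gamma_t\ge\frac18\,\mathbb E\log\frac{\tau+1}{\tau-t+1+Y}\ge\frac18\log\frac{T/2}{n+2m}\ge\frac18\log\frac T{6m}.\qquad\blacksquare$$

### C.2 Proof of Theorem 3.2(a)

Set
$$a=1-\tfrac1n,\quad b=\sqrt{1-a^2},\quad m=32n^2,\quad\Gamma=\tfrac18\log\tfrac T{6m},\quad\varepsilon=\tfrac\alpha{64},\quad\delta=\tfrac\varepsilon T .$$
Since $T\ge10^6n^2$, we have $\Gamma\ge1$ and $\Gamma\ge\frac1{16}\log(T/n^2)$. Also $a^n\ge1/4$.

**The memory.** Let $\mathcal W$ be the orthogonal sum of $N$ copies of $\mathbb R^d$, one for each block, and let $P_i$ project onto copy $i$. In each copy, independently, draw distinct standard basis vectors $w_0,\dots,w_n$ uniformly at random. Define
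$$\Phi(q)=\theta(q\cdot w_0)\,(aw_0+bw_1)+\sum_{j=1}^{n-1}\theta(q\cdot w_j)\,w_{j+1}.$$
The vectors $aw_0+bw_1,w_2,\dots,w_n$ are orthonormal, so $\Phi$ is $1$-Lipschitz. Also $\Phi(0)=0$. With the filter $K$ of the corresponding block, the memory acts on this copy by
$$s=Kx,\qquad q=x-s,\qquad h_t=x_t-a\Phi(q_t).$$
By Lemma C.1, its gain is at most $a$.

**The losses.** Let $z$ have component $\alpha w_0$ in every copy. Then $|z|=1$, and $u=G\bar z$ satisfies $|u_t|\le\|u\|\le2\sqrt T$. For $t\in I_i$, let
$$f_t(h)=\tfrac12|P_i(h-u_t)|+\tfrac12\big(|h|-2\sqrt T\big)_+ .$$
Before the first block, use only the second term. These losses are convex and $1$-Lipschitz, and they vanish at $u_t$. Note that $P_iu_t$ depends only on the vectors $w_0,w_1$ of copy $i$.

**The chain is discovered one link at a time.** At the end of the $k$-th round of block $i$, declare the vectors $w_0,\dots,w_k$ of copy $i$ to be *disclosed*. Call round $t$ *lucky* if $x_t$ or $q_t$ has inner product larger than $\delta$ in absolute value with some $w_j$ that was not disclosed before round $t$.

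Consider a simulated game in which, in round $t$, every term of $\Phi$ that reads an undisclosed vector is deleted. The feedback of a simulated round depends only on the decisions so far and on the vectors disclosed by the end of that round. Thus $x_t$ and $q_t$ are functions of the learner's coins and the vectors disclosed before round $t$. Given these, each undisclosed vector is uniform over at least $d-n$ basis vectors, and there are at most $T$ undisclosed vectors.

Let $Q=4T^2$. If $\|x\|_t\le Q$, then $x_t$ and $q_t$ each have at most $Q^2/\delta^2$ coordinates larger than $\delta$ in absolute value. So the probability that some simulated round $t$ is lucky and has $\|x\|_t\le Q$ is at most
$$\frac{2T^2Q^2}{\delta^2(d-n)} .$$
Choose $d$, polynomial in $T$, to make this at most $1/2$.

The real and simulated games agree up to and including the decision of the first lucky round. Hence, with probability at least $1/2$, the real game either has no lucky round or has $\|x\|>Q$.

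In the second case, $\|h\|\ge(1-a)\|x\|>Q/n$. Then $|h_t|>4T$ for some $t$, and so $R_T\ge T$. From now on we assume that no round is lucky.

**The history stays near a hyperplane.** Fix a block $I_i$. Project all vectors onto the span of its $w_0,\dots,w_n$; the equations of the memory are unchanged. The vector
$$\psi=a^nw_0+b\sum_{j=1}^na^{n-j}w_j$$
has norm $1$. If $\theta$ were the identity, we would have $\psi\cdot(q-a\Phi(q))=b\,q\cdot w_n$. Indeed, the coefficient of $q\cdot w_0$ is $a^n(1-a^2-b^2)=0$, and that of $q\cdot w_j$, for $1\le j<n$, is $ba^{n-j}-ba^{n-j}=0$. The threshold changes $\Phi$ by at most $\delta\sqrt n$. Therefore
$$|\psi\cdot(q-a\Phi(q))|\le\delta+\delta\sqrt n\le\varepsilon\qquad\text{whenever }|q\cdot w_n|\le\delta.\tag{12}$$

Let $\bar s=\max_{t\in I_i}|s_t|$. The vector $w_n$ is undisclosed at every decision of the block, and $h_t=s_t+q_t-a\Phi(q_t)$. By (12),
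$$\psi\cdot h_t\le\bar s+\varepsilon\qquad(t\in I_i).\tag{13}$$
For the comparator, the roles of $s_t$ and $q_t$ are played by $\Gamma_t\alpha w_0$ and $(1-\Gamma_t)\alpha w_0$, where $\Gamma_t\ge\Gamma\ge1$. Hence
$$\psi\cdot u_t\ge\tfrac14\alpha\Gamma_t-\varepsilon,\qquad|u_t|\le\alpha+(\Gamma_t-1)\alpha=\alpha\Gamma_t\qquad(t\in I_i).\tag{14}$$

**The slow channel cannot close the gap.** Let $\mathcal E$, $\bar h$ and $\bar\Gamma$ be the averages over the block of $|h_t-u_t|$, $|h_t|$ and $\Gamma_t$. By (14), $\bar h\le\mathcal E+\alpha\bar\Gamma$.

Before the block, $|x_t|\le\delta\sqrt{n+1}$. Those rounds contribute at most $\frac2mT\delta\sqrt{n+1}\le\varepsilon$ to $\bar s$. Within the block,
$$|h_t-s_t|=|q_t-a\Phi(q_t)|\ge|q_t|/n,$$
so $|x_t|\le|q_t|+|s_t|\le n|h_t|+2n\bar s$. Part 2 of Lemma C.1 now gives
$$\bar s\le\varepsilon+\frac{2n}m\,(n\bar h+2n\bar s)=\varepsilon+\frac{\bar h}{16}+\frac{\bar s}8 .$$
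It follows that $\bar s\le2\varepsilon+\frac18(\mathcal E+\alpha\bar\Gamma)$. Combining this with (13) and (14),
$$\mathcal E\ge\tfrac14\alpha\bar\Gamma-2\varepsilon-\bar s\ge\tfrac18\alpha\bar\Gamma-4\varepsilon-\tfrac18\mathcal E .$$
Since $4\varepsilon\le\alpha\bar\Gamma/16$, we conclude that $\mathcal E\ge\alpha\Gamma/18$.

Sum over the blocks and use (11):
$$R_T\ge\frac{Nn\alpha\Gamma}{36}\ge\frac{\sqrt{nT}\,\Gamma}{72}.$$
This quantity is at most $T$, so the bound also holds when $\|x\|>Q$. It therefore holds with probability at least $1/2$. Since $\Gamma\ge\frac1{16}\log(T/n^2)$, the claim follows. $\blacksquare$

### C.3 Proof of Theorem 3.2(b)

Let $\delta=1/2$ and $b=\sqrt{\kappa^2-1}$. In $\mathbb R^{d+1}$, let $e$ be the first basis vector and let $w$ be uniform among the others. Define
$$h_t=x_t-\big(x_t\cdot e-b\,\theta(x_t\cdot w)\big)e,\qquad f_t(h)=\tfrac12\big|h\cdot e-\tfrac b2\big|+\tfrac12(|h|-2)_+ .$$
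The gain is at most $\sqrt{1+b^2}=\kappa$, and the decision $z=w$ has zero loss.

As long as $|x_t\cdot w|\le1/2$, the feedback does not depend on $w$, and each round costs at least $b/4$. The components of $x_t$ and $h_t$ orthogonal to $e$ coincide. If this component has norm above $2T+2$, the round costs at least $T$. Otherwise it has at most $4(2T+2)^2$ coordinates larger than $1/2$ in absolute value.

Take $d\ge8T(2T+2)^2$ and compare, as above, with the game in which the term containing $\theta$ is deleted. With probability at least $1/2$, either some round costs at least $T$ or every round costs at least $b/4$. Hence $\mathbb ER_T\ge bT/8\ge T\sqrt{\kappa-1}/8$. $\blacksquare$

**Remark C.2.** Suppose losses may depend on both $x_t$ and $h_t$. Take $h_t=x_t+\kappa\,\theta(x_t\cdot w)e$ and the loss $\frac12|(h-x)\cdot e-\frac\kappa2|+\frac12(|x|-1)_+$. The same argument gives $\mathbb ER_T\ge\kappa T/8$ for every $\kappa\in(0,3/2]$.

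### C.4 Proof of Corollary 3.3

The upper bounds follow from Theorem 3.1. For the lower bounds, first take $G=I$ on $\mathbb R^T$ and $f_t(h)=|h(t)-\epsilon_t/\sqrt T|$, where $h(t)$ is the $t$-th coordinate and the $\epsilon_t$ are independent uniform signs. This shows that $V_T(\kappa)\ge\sqrt T$ for every $\kappa$.

Let $n^*=\min\{\sqrt T,1/(1-\kappa)_+\}$. If $n^*\ge2000$, apply Theorem 3.2(a) with $n=\lfloor n^*/1000\rfloor$. Otherwise use the bound $\sqrt T$. In both cases $V_T(\kappa)\ge c\sqrt{n^*T}$, which covers the first two ranges of (1). Theorem 3.2(b) covers the third.

Finally, let $\frac12\le\kappa\le1-T^{-1/4}$. For $T\ge10^{12}$, apply Theorem 3.2(a) with $n=\lfloor1/(1-\kappa)\rfloor$ and note that $\log(T/n^2)\ge\frac12\log T$. Smaller horizons affect only the constant. $\blacksquare$

### C.5 Proof of the lower bound in Theorem 3.4

Corollary 3.3 gives the term $T^{3/4}$. For the term $T/U$, use blocks of length $n=\lceil T/(144U^2)\rceil$ and the passive memory $h_t=(1-\frac1T)h_{t-1}+\frac1Tx_t$ on $\mathbb R^N$.

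Let $z=\alpha(\epsilon_1,\dots,\epsilon_N)$ for independent uniform signs, and let $u=G\bar z$. For $t\in I_i$ set $f_t(h)=|h(i)-u_t(i)|$, and set $f_t=0$ before the first block. For $t>T/2$, the vector $u_t$ is a deterministic multiple of $z$, with factor at least $1-e^{-1/2}>1/3$.

The history in the first round of $I_i$ is independent of $\epsilon_i$. It moves by at most $2U/T$ per round, and so by at most $2U(n-1)/T\le\alpha/6$ during the block. Each round of the block therefore has expected loss at least $\alpha/3-\alpha/6$. By (11),
$$\mathbb ER_T\ge\frac{\sqrt{nT}}{12}\ge\frac T{144U}.\qquad\blacksquare$$

## D Applications

In both applications the zero state is an equilibrium for the zero decision, so the map $x\mapsto h$ is a memory. A tilde denotes the difference between two runs. All inequalities hold for every truncation time.

**Proof of Theorem 4.1.** The recursion gives $\|\tilde s-(1-\rho)B\tilde x\|\le\rho\|\tilde s\|$. Square this and divide by $1-\rho$:
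$$2\langle\tilde x,\tilde h\rangle=2\langle B\tilde x,\tilde s\rangle\ge(1+\rho)\|\tilde s\|^2+(1-\rho)\|B\tilde x\|^2 .$$
Since $\|\tilde h\|\le\|\tilde s\|$, inequality (2) holds with $\kappa=1$. If $B=I$, it holds with $\kappa=\sqrt\rho$, and then $1-\kappa\ge(1-\rho)/2$. Apply Theorem 3.1. $\blacksquare$

**Proof of Theorem 4.2.** The optimality condition of agent $i$ is $x_t-M_i(\Delta y^i)_t\in\partial c_i(y^i_t)$. By strong convexity,
$$\langle\tilde x,\tilde y^i\rangle\ge\|\tilde y^i\|^2+\langle\Delta v,v\rangle,\qquad\text{where }v=M_i^{1/2}\tilde y^i .$$
The last term equals $\|v\|^2-\langle Sv,v\rangle$, which is nonnegative. Averaging over agents and using Jensen's inequality gives $\langle\tilde x,\tilde h\rangle\ge\|\tilde h\|^2$. So the memory is passive.

Let $g_t$ be the subgradient of least norm of $l_t$ at $Z_t$. It has norm at most $1$, and its conditional mean lies in $\partial f_t(h_t)$. Apply Theorem 3.1 when $\sigma=0$ and Theorem 3.5 when $1\le\sigma\le\sqrt T$. $\blacksquare$
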